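# The Limits of Caching in Recursive Conditioning

Claude

*Autonomous unpublished manuscript*

*Lower bounds for every cache policy on a fixed dtree, and a quadratic threshold for LRU*

## Abstract

Recursive conditioning trades time for space by caching intermediate results. We bound what any rule for storing and evicting these results can achieve, when the dtree is fixed, cutsets are enumerated by nested loops, and no call is pruned. Suppose that some policy, which may know the whole future, makes $t$ calls with $M$ cache entries. If it never evicts, then an all-or-nothing cache factor makes at most $2t$ calls with $2M$ entries. In general, least-recently-used (LRU) replacement makes at most $2t$ calls with $O(dh^2M^2)$ entries per dtree node, where $d$ is the largest domain size and $h$ is the a-cutset width. The cost of LRU has a closed form, so this is an explicit lower bound for all policies on every dtree. The square is necessary: on some dtrees of minimum width, LRU loses an unbounded factor even with $M^2/(\log M)^{O(1)}$ entries per node. With $M^{1+\alpha}$ entries per node, for fixed $0<\alpha\le1$ and $d,h=M^{o(1)}$, the worst-case cost of LRU is $t^{\Theta(1/\alpha)}$.

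## 1 Introduction

Darwiche's recursive conditioning (RC) performs exact inference in a Bayesian network with whatever cache it is given [4]. Its pseudocode leaves open which results to keep. Theorem 6 of [4] analyzes one choice, in which each dtree node permanently stores a random fraction of its results. A policy could instead choose results by their content, evict them, and plan ahead. How much faster can RC become?

For ordinary paging, the answer is classical. LRU with $2M$ pages incurs at most twice the misses of the best policy with $M$ pages [11]. That theorem concerns a fixed sequence of requests. In RC, a hit suppresses a whole tree of further calls, so the policy helps determine its own requests. We show that this changes the answer.

Let a policy make $t$ calls with $M$ entries in total. We work with a fixed dtree, nested loops and no pruning, as defined in Section 2.

- **Without eviction, little can be gained.** Filling some node caches completely and leaving the others empty matches the policy within a factor of two in both time and space.
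- **With eviction, the gain is at most that of squaring the memory,** up to factors depending on the domain size $d$ and the a-cutset width $h$. We give a formula $\mathsf{lru}(\theta)$ for the cost of LRU with $\theta$ entries per node, and prove that $t\ge\frac12\mathsf{lru}(16d(h+1)^2M^2)$.
- **The exponent two is exact.** For every $0<\alpha<1$, LRU with $M^{1+\alpha}$ entries per node can need $t^{1+\delta}$ calls, where $\delta>0$ depends on $\alpha$. When $d,h=M^{o(1)}$, the worst exponent of $t$ lies between $1/\alpha-3$ and $2/\alpha+1$.

The examples behind the last item rest on an unexpected effect: a few well-chosen cache entries can make RC behave as if two of its loops had been interchanged.

Section 2 defines cache policies, and Section 3 treats those that never evict. Section 4 gives the formula for LRU, Section 5 the lower bounds, and Section 6 the examples. Section 7 discusses earlier work. Proofs are in Appendix A.

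## 2 Cache Policies

We use the notation of [4]. A *dtree* is a full binary tree with one leaf for each of the network's $n$ conditional probability tables (CPTs). Node $T$ has parent $T^p$ and children $T^l,T^r$, and $\mathsf{vars}(T)$ is the set of variables in the CPTs under it. With $\mathsf{acutset}(T)$ denoting the union of the cutsets of its proper ancestors, an internal node has

$$
\begin{aligned}
\mathsf{cutset}(T)&=(\mathsf{vars}(T^l)\cap\mathsf{vars}(T^r))\setminus\mathsf{acutset}(T),\\
\mathsf{context}(T)&=\mathsf{vars}(T)\cap\mathsf{acutset}(T),\\
\mathsf{cluster}(T)&=\mathsf{context}(T)\cup\mathsf{cutset}(T).
\end{aligned}
$$

These sets satisfy [4, Lemma 1]

$$\mathsf{cutset}(T^p)\subseteq\mathsf{context}(T)\subseteq\mathsf{cluster}(T^p).\tag{1}$$

A variable that leaves the context on the way down the dtree never returns to it. We write $\mathbf X^\#$ for the number of instantiations of $\mathbf X$. Throughout, $d$ is the largest domain size and $h\le n$ is the largest size of an a-cutset. Observed variables are deleted from all these sets.

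A call to a leaf is a table lookup. A call to an internal node $T$ has a *key*, the current instantiation $\mathbf y$ of $\mathsf{context}(T)$. If the *entry* $(T,\mathbf y)$ is cached, the call is a *hit* and returns at once. Otherwise it is an *expansion*: it calls both children under every instantiation of $\mathsf{cutset}(T)$ and sums the products of their answers. As in [4], no call is skipped on account of a numerical value.

Each cutset is enumerated by nested loops, one per variable, in a fixed nesting order. The loops around a call to $T$ therefore order $\mathsf{acutset}(T)$ from the *oldest* (outermost) variable to the *youngest* (innermost).

**Definition 1** *A cache policy starts with an empty cache. It may store the result of an expansion when that expansion ends, and may evict entries at any time. It may also choose the order of values in each execution of each loop. It uses $M$ entries if the cache never holds more than $M$ entries in total.*

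We assume $M\ge1$. The policy's own computation and bookkeeping are free. If it expands each internal node $T$ exactly $e(T)$ times, the number of calls is

$$t=1+2\sum_T e(T)\,\mathsf{cutset}(T)^\#.\tag{2}$$

Theorems 1 and 3 hold for each individual run, so they cover randomized and clairvoyant policies.

## 3 Caching Without Eviction

A *discrete cache factor* selects some nodes, which store all their results, while the others store none. Its *effect* is the sum of $\mathsf{context}(T)^\#$ over the selected nodes.

The any-space algorithm of [4] permits much finer choices, since it may decide separately about each entry. These choices never take it below the convex hull of the discrete ones.

**Theorem 1** *Suppose that a run never evicts, stores $M$ entries and makes $t$ calls. Then some distribution on discrete cache factors has mean effect $M$ and mean number of calls at most $t$. In particular, for each $0<\rho<1$, some discrete cache factor has effect at most $M/\rho$ and makes at most $t/(1-\rho)$ calls.*

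The distribution is easy to describe. Draw a uniform instantiation of all variables, and select the nodes at which the run stored the corresponding entry.

## 4 Evicting the Least Recently Used Result

For $X\in\mathsf{acutset}(T)$, let $\mathsf{inner}(X,T)$ be the set of variables in $\mathsf{context}(T)$ that are younger than $X$. During one iteration of the loop over $X$, node $T$ sees at most $\mathsf{inner}(X,T)^\#$ keys. If $X$ is outside the context and these keys fit in memory, later iterations can reuse their results.

**Definition 2** *Let $\theta\ge0$. A variable $X\in\mathsf{acutset}(T)\setminus\mathsf{context}(T)$ is released at the internal node $T$ if $\mathsf{inner}(X,T)^\#\le\theta$. The set $\mathsf{charged}_\theta(T)$ consists of the variables of $\mathsf{acutset}(T)$ that are released neither at $T$ nor at an ancestor. Summing over internal nodes, put*

$$\mathsf{lru}(\theta)=1+2\sum_T\mathsf{charged}_\theta(T)^\#\,\mathsf{cutset}(T)^\#.$$

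**Theorem 2** *Let each variable run through its values in a fixed order, and give each internal node its own LRU cache of $\theta$ entries. Then $T$ is expanded exactly $\mathsf{charged}_\theta(T)^\#$ times, and RC makes $\mathsf{lru}(\theta)$ calls.*

The formula can be evaluated in one pass down the dtree. At $\theta=0$ and $\theta=\infty$ it gives the counts in [4] for no caching and full caching.

Eviction can save exponential time. Take binary variables and a set $\mathbf A$ of $k$ of them. Let the root have cutset $\mathbf A\cup\{X_1\}$, and let a path $T_1,\dots,T_\ell$ descend from it, where $T_i$ has context $\mathbf A\cup\{X_i\}$ and cutset $\{X_{i+1}\}$. With $\mathbf A$ outermost and $\theta=2$, each $T_i$ is expanded $2^{k+1}$ times. By Theorem 1, a policy that never evicts and has fewer than $2^k$ entries makes at least $2^{k+\ell-1}$ calls.

## 5 A Lower Bound for Every Policy

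Our main result is that the same formula limits all policies.

**Theorem 3** *On any dtree, suppose that a policy uses $M$ entries and makes $t$ calls.*

*(a) For every $0<\varepsilon<1$,*

$$t\ \ge\ (1-\varepsilon)\;\mathsf{lru}\!\left(4d(h+1)^2M^2/\varepsilon^2\right).$$

*(b) Let $K=4(h+1)$. For every integer $\lambda\ge2$,*

$$2\,t^{1+\gamma}\ \ge\ \mathsf{lru}(\lambda KM),\qquad\text{where }\gamma=\log_\lambda(dK^2M^2).$$

For fixed $0<\alpha\le 1$ and $d,h=M^{o(1)}$, part (b) with $\lambda=\lfloor M^\alpha/K\rfloor$ gives

$$\mathsf{lru}(M^{1+\alpha})\le 2\,t^{1+2/\alpha+o(1)}.\tag{3}$$

The square in (a) arises as follows. Suppose that a variable has left the context but is still charged. We split the younger context variables into two groups, each with many more than $M$ instantiations. Most values of the older group occur in no cached entry, so the first visit to such a value gets no early help from the cache. That visit then runs through the younger group, which is too large for the cache to help further down. Each group accounts for one factor of $M$.

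## 6 Interchanging Loops with a Cache

### 6.1 The mechanism

Consider nested loops over integers $U,Y,P$, with $U$ outermost. Node $D$ has all three in its context. A descendant $B$ has only $Y$ and $P$, and stores everything. Normally all expansions of $B$ occur while $U=0$, with $Y$ changing more slowly than $P$.

Now suppose that $D$ already holds its entries with $U<P$, which we call *blocking entries*. A pair $(y,p)$ then first reaches $B$ when $U=p$. Thus $B$ is expanded with $P$ changing more slowly than $Y$. A lower node whose context consists of $P$ and a younger variable $V$ can now reuse its results across all values of $Y$ with $V^\#$ entries. LRU needs $P^\#V^\#$.

In the next two theorems, all variables are binary and have at most two parents. The dtree has minimum width, and each cutset has at most one variable, so the nesting of loops is forced. Every loop tries 0 before 1.

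**Theorem 4** *For all integers $a,r\ge1$ and $b>3a$, there are a network with $n=O(rb^2)$ variables and a dtree on which a policy with $M=(3r+1)2^b$ entries makes $t\le 6n\,2^{4b+ar}$ calls, whereas*

$$\mathsf{lru}(\theta)\ge2^{(b-3a)r}\qquad\text{for all }\theta<2^{a+b}.$$

Fix $0<\alpha<1/4$, and take $r=b\to\infty$ and $a=\lceil\alpha b+3\log_2b\rceil$. Then

$$\mathsf{lru}(M^{1+\alpha})\ge t^{1/\alpha-3-o(1)},$$

so the exponent in (3) has the right order. Taking $a$ to be a large multiple of $\log b$ instead shows that $\mathsf{lru}(n^cM)$ can be superpolynomial in $t$, for any constant $c$.

### 6.2 Reaching the square

Theorem 4 moves only a small loop outward. Two further devices let us move a loop with nearly $M$ values. First, a chain of nodes tests the comparison one bit at a time, which takes far fewer blocking entries. Second, each interchange brings together the calls that will share blocking entries in the next, slightly larger interchange.

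**Theorem 5** *For all integers $r,b\ge1$, there are a network with $n=O(r^6b^3)$ variables and a dtree on which a policy with $M=2r^2b\,2^{(r+2)b}$ entries makes $t\le2^{O(r^2b)}$ calls, whereas*

$$\mathsf{lru}(\theta)\ge\frac{2^b}{(r+1)n}\;t\qquad\text{for all }\theta<2^{2rb}.$$

Given $0<\alpha<1$, fix $r$ with $(1+\alpha)(r+2)<2r$ and let $b$ grow. Then $\mathsf{lru}(M^{1+\alpha})\ge t^{1+\delta}$ for some $\delta>0$.

Alternatively, let $r$ grow with $b=\lceil8\log_2r\rceil$. Then $\mathsf{lru}(\theta)/t\to\infty$ for some $\theta=M^2/(\log M)^{O(1)}$. Here $d=2$ and $h=(\log M)^{O(1)}$, so on this family the cache size in Theorem 3(a) is optimal up to polylogarithmic factors.

### 6.3 Unpredictable loops

Blocking entries work because the policy knows which values a loop will try first. Without that knowledge the square disappears.

**Theorem 6** *Suppose that each execution of a loop uses an independent, uniformly random order of values, revealed to the policy only when that execution starts. Then, for every $\theta>0$, every policy with $M$ entries satisfies*

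$$\mathbb E[t]\ge(1-hM/\theta)\,\mathsf{lru}(\theta).$$

## 7 Relation to Earlier Work

Darwiche introduced RC, dtrees and cache factors [4], and also considered discarding entries that will not be needed again [3]. Allen and Darwiche search for the best discrete cache factor [1]. Theorem 1 bounds what that restriction loses against all policies without eviction.

The closest work on eviction is the adaptive caching of Mateescu and Dechter [9], which indexes a cache by the youngest context variables and purges it when older ones change. The idea behind Definition 2 is theirs. Theorem 2 expresses it for LRU through the stack-distance criterion of Mattson et al. [10]. Deeds, Merkl, Pichler and Suciu [5] study richer plans with caches and resets. These works compare specified families of algorithms. To our knowledge, no earlier result gives a lower bound for arbitrary replacement policies on every dtree, or exhibits the quadratic gap.

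Bacchus, Dalmao and Pitassi [2] separate RC from search with dynamic variable orders, which lies outside our model. Kirisame et al. [7] give lower bounds for online eviction with recomputation, on adversarially revealed graphs. The splitting of time intervals in our proof of Theorem 3(b) adapts a standard pebbling argument [6, 8].

## 8 Conclusion

On a fixed dtree, discrete cache factors match all policies without eviction within a factor of two in each resource. LRU matches all policies with eviction once its memory is roughly squared, and no smaller exponent suffices.

Theorem 3 applies to every dtree, including the best one for a network. Theorems 4 and 5 concern a given dtree, and we do not know whether their gaps persist when LRU may choose another. The exact time exponent for $0<\alpha<1$ is also open.

## A Proofs

Fix an internal node $T$. The *path nodes* are $T$ and its ancestors. "From $N$ on" refers to the path nodes from $N$ down to $T$, and "above" is strict. Let $X_1,\dots,X_s$ list $\mathsf{acutset}(T)$ from oldest to youngest, so that $s\le h$. Write $\mathbf X_{>i}$, $\mathbf X_{\le j}$ and $\mathbf X_{(i,j]}$ for the corresponding ranges. For an instantiation $\mathbf x$, let $\mathbf x_N$ be its restriction to $\mathsf{context}(N)$.

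Let $N$ be a path node, and let $J$ be a time interval at whose ends no call to $N$ is in progress. Call $\mathbf x$ *clear* for $(J,N)$ if no entry $(N',\mathbf x_{N'})$, with $N'$ from $N$ on, is cached when $J$ starts.

**Lemma 1** *If $\mathbf x$ is clear for $(J,N)$ and $J$ contains a call to $N$ with key $\mathbf x_N$, then $J$ contains an expansion of every $N'$ from $N$ on with key $\mathbf x_{N'}$.*

*Proof.* The first call to $N$ in $J$ with key $\mathbf x_N$ is an expansion. It tries every instantiation of its cutset, so by (1) it calls the next path node with the key given by $\mathbf x$. Repeat down the path. □

A *level-$i$ task* is one iteration of the loop over $X_i$. The level-0 task is the whole run. Tasks of one level are disjoint in time, and a level-$i$ task fixes the values of $\mathbf X_{\le i}$.

A path node $N$ is *below level $i$* if $i=0$ or $X_i\in\mathsf{acutset}(N)$. Every call to such a node lies inside a level-$i$ task. Put

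$$W_i(N)=(\mathsf{context}(N)\cap\mathbf X_{>i})^\#.$$

Let $\tau$ be a level-$i$ task and $N$ the first path node below level $i$. For every extension $\mathbf x$ of its values, $\tau$ calls $N$ with key $\mathbf x_N$. Given $K>2$, call $\tau$ *fresh* if a uniformly random extension is clear for $(\tau,N)$ with probability at least $1-1/K$. The whole run is fresh. By Lemma 1,

$$\text{a fresh level-}i\text{ task expands }T\text{ at least }(1-1/K)\,W_i(T)\text{ times.}\tag{4}$$

**Lemma 2** *Let the policy use $M$ entries. Let $i<j$, let $E$ be a path node below level $j$, and let $\mathbf P\subseteq\mathsf{cluster}(E^p)\cap\mathbf X_{(i,j]}$. Suppose that $\mathbf P^\#\ge KM$ and that $W_j(N)\ge KM$ for all $N$ from $E$ on. Then every fresh level-$i$ task $\tau$ contains at least $(1-2/K)\mathbf P^\#$ fresh level-$j$ tasks.*

*Proof.* We first show that at least $(1-1/K)\mathbf P^\#$ instantiations $\mathbf p$ occur in level-$j$ tasks inside $\tau$. If $E^p$ is not below level $i$, then $\mathbf X_{(i,j]}\subseteq\mathsf{cutset}(E^p)$ and all of them occur. Otherwise take a clear extension $\mathbf x$. By Lemma 1, $\tau$ expands $E^p$ with key $\mathbf x_{E^p}$, and hence calls $E$ under values that agree with $\mathbf x$ on $\mathsf{cluster}(E^p)$. The level-$j$ task around that call agrees with $\mathbf x$ on $\mathbf P$. Freshness gives the count.

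Call a path node *intermediate* if it is below level $j$ and above $E$. Its context contains $\mathbf P$. At most $M$ instantiations $\mathbf p$ appear in keys cached at intermediate nodes when $\tau$ starts. Discard them, leaving at least $(1-2/K)\mathbf P^\#$.

For each remaining $\mathbf p$, let $\tau_{\mathbf p}$ be the *first* level-$j$ task in $\tau$ with values $\mathbf p$. When it starts, no intermediate node holds a key containing $\mathbf p$. Such an entry would have been stored during $\tau$, and therefore inside an earlier level-$j$ task with values $\mathbf p$.

Each cached entry at a node from $E$ on matches a random extension of $\tau_{\mathbf p}$ with probability at most $1/(KM)$. There are at most $M$ such entries, so $\tau_{\mathbf p}$ is fresh. □

### Proof of Theorem 1

Let $\mathbf x$ be a uniform instantiation of all variables, and select $T$ if the run stored $(T,\mathbf x_T)$. The mean effect is $M$.

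Let $e_{\mathbf x}(T)$ count expansions under this cache factor. It equals 1 at the root. Elsewhere it equals $\mathsf{context}(T)^\#$ if $T$ is selected, and $e_{\mathbf x}(T^p)\,\mathsf{cutset}(T^p)^\#$ otherwise. It depends only on the values of $\mathsf{acutset}(T)$.

Let $e(T,\mathbf y)$ count the expansions with key $\mathbf y$ in the given run. We prove, from the root down, that

$$\mathsf{context}(T)^\#\,e(T,\mathbf y)\ge\mathbb E[e_{\mathbf x}(T)\mid\mathbf y].\tag{5}$$

By Lemma 1, $e(T,\mathbf y)\ge1$. This settles the root and every stored entry.

If $(T,\mathbf y)$ is never stored, every call with that key is an expansion. By (1), $e(T,\mathbf y)$ is then the sum of $e(T^p,\mathbf y')$ over the parent keys $\mathbf y'$ consistent with $\mathbf y$. There are $\mathsf{cluster}(T^p)^\#/\mathsf{context}(T)^\#$ of these. By induction, the left side of (5) is at least $\mathsf{cutset}(T^p)^\#$ times the average of $\mathbb E[e_{\mathbf x}(T^p)\mid\mathbf y']$ over them. Since $e_{\mathbf x}(T^p)$ does not depend on $\mathsf{cutset}(T^p)$, this average is $\mathbb E[e_{\mathbf x}(T^p)\mid\mathbf y]$. This proves (5).

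Averaging over $\mathbf y$ gives $e(T)\ge\mathbb E[e_{\mathbf x}(T)]$. By (2), the mean number of calls is at most $t$. Finally, some $\mathbf x$ satisfies $\rho\cdot\text{effect}/M+(1-\rho)\cdot\text{calls}/t\le1$, which gives both stated bounds. □

### Proof of Theorem 2

We show, from the root down, that the expansions of $T$ enumerate $\mathsf{charged}_\theta(T)$ lexicographically, with all other a-cutset variables at their first values. This is trivial at the root. By induction, the calls to a nonroot node $T$ enumerate

$$\mathbf R=\mathsf{charged}_\theta(T^p)\cup\mathsf{cutset}(T^p)\supseteq\mathsf{context}(T).$$

Consider one call. If all of $\mathbf R\setminus\mathsf{context}(T)$ is at first values, the key is new and the call is an expansion.

Otherwise let $X$ be the youngest variable of this set that is not at its first value. The previous call with the same key had $X$ one value earlier, and the younger variables of $\mathbf R\setminus\mathsf{context}(T)$ at their last values. Between the two calls, no variable older than $X$ changes. Every other instantiation of $\mathsf{inner}(X,T)$ occurs: the lexicographically larger ones before $X$ advances, and the smaller ones afterwards.

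Exactly $\mathsf{inner}(X,T)^\#-1$ other keys intervene, so the call is a hit exactly when $X$ is released at $T$. If a variable is released at $T$, so is every younger variable outside the context. Hence the expansions are exactly the calls in which all variables released at $T$ have their first values. □

### Proof of Theorem 3

In each part, let $\mathbf Q=\mathsf{charged}_\theta(T)$ for the relevant $\theta$. A variable *leaves* at the first path node that has it in its a-cutset but not in its context. By Definition 2,

$$\text{if }Y\in\mathbf Q\text{ leaves at }E,\text{ then }\mathsf{inner}(Y,N)^\#>\theta\text{ for all }N\text{ from }E\text{ on.}\tag{6}$$

**(a)** Let $K=2(h+1)/\varepsilon$ and $\theta=dK^2M^2$. We prove by downward induction on $i$ that a fresh level-$i$ task expands $T$ at least

$$(1-2/K)^{s-i+1}\,(\mathbf Q\cap\mathbf X_{>i})^\#\tag{7}$$

times. If $\mathbf Q\cap\mathbf X_{>i}\subseteq\mathsf{context}(T)$, this follows from (4).

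Otherwise choose $Y\in\mathbf Q\cap\mathbf X_{>i}$ that leaves earliest, say at $E$. Let $j$ be least such that

$$(\mathsf{inner}(Y,E)\cap\mathbf X_{\le j})^\#\ge KM.$$

It exists by (6). We have $j>i$, node $E$ is below level $j$, and the displayed number is less than $dKM$.

Variables do not return to the context. So for $N$ from $E$ on, $\mathsf{inner}(Y,N)\cap\mathbf X_{\le j}$ also has fewer than $dKM$ instantiations. By (6),

$$W_j(N)>\theta/(dKM)=KM.$$

Put $\mathbf P=\mathsf{cluster}(E^p)\cap\mathbf X_{(i,j]}$. By (1), it contains $\mathsf{inner}(Y,E)\cap\mathbf X_{\le j}$, so $\mathbf P^\#\ge KM$. It also contains $\mathbf Q\cap\mathbf X_{(i,j]}$, since none of those variables leaves before $E$. Lemma 2 and the induction hypothesis at level $j$ now give (7).

At level 0 we obtain

$$e(T)\ge(1-2/K)^{h+1}\mathbf Q^\#\ge(1-\varepsilon)\mathbf Q^\#.$$

Summing by (2) proves (a).

**(b)** Let $K=4(h+1)$ and $\theta=\lambda KM$. Let $E_0$ be the root. As long as some variable of $\mathbf Q\setminus\mathsf{acutset}(E_{k-1})$ leaves, choose one, $Y_k$, that leaves earliest, and let it leave at $E_k$. Suppose that this process stops with $E_r$. Put

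$$\mathbf Q_k=\mathbf Q\cap\bigl(\mathsf{acutset}(E_k)\setminus\mathsf{acutset}(E_{k-1})\bigr),\qquad 1\le k\le r.$$

By the choice of $E_k$, we have $\mathbf Q_k\subseteq\mathsf{cluster}(E_k^p)$. The rest of $\mathbf Q$ lies in $\mathsf{context}(T)$. We prove two inequalities:

$$\mathbf Q^\#\le2\,e(T)\,(dK^2M^2)^r,\qquad e(T)\ge\lambda^r.\tag{8}$$

*First inequality.* Call $\mathbf Q_k$ large if $\mathbf Q_k^\#\ge dK^2M^2$. Split a large group into a youngest part $\mathbf R_k$, with $KM\le\mathbf R_k^\#<dKM$, and the remainder $\mathbf P_k$. Then $\mathbf P_k^\#\ge KM$. Let $X_j$ be the youngest variable of $\mathbf P_k$.

At any node $N$ from $E_k$ on, either the context contains all of $\mathbf R_k$, or a variable of $\mathbf R_k$ has left and (6) applies. In both cases $W_j(N)\ge KM$.

We may therefore apply Lemma 2 to the large groups in order, starting from the whole run, and finish with (4). Relative to $\mathbf Q^\#$, each of the $r$ groups loses a factor of at most $dK^2M^2$. The remaining factors multiply to at least $(1-2/K)^{h+1}\ge1/2$.

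*Second inequality.* We may assume $r\ge1$, so that $K\ge8$. Call an interval $J$ *$k$-rich* if no call to $E_k$ is in progress at its ends, and there is a distribution $\mu$ on instantiations $\mathbf x$ of $\mathsf{acutset}(T)$ such that:

1. for each $\mathbf x$ in its support, $J$ contains a call to $E_k$ with key $\mathbf x_{E_k}$;
2. the variables outside $\mathsf{acutset}(E_k)$ are jointly uniform and independent of the others;
3. $\mathbf x$ is clear for $(J,E_k)$ with probability at least $1/2$.

The whole run is 0-rich. Let $J$ be $(k-1)$-rich with distribution $\mu$. By Lemma 1, the keys with which $J$ calls $E_k$ have total probability at least $1/2$. By property 2 and (6) for $Y_k$, each key of each node from $E_k$ on has probability less than $1/\theta\le1/(8\lambda M)$.

List the keys called at $E_k$ in the order of their first calls in $J$. Form consecutive batches, closing each when its probability reaches $1/(4\lambda)$. Each batch has probability at most $1/(2\lambda)$, so at least $\lambda$ batches are closed. Their first calls span disjoint subintervals of $J$.

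For each subinterval, condition $\mu$ on $\mathbf x_{E_k}$ belonging to its batch. Properties 1 and 2 then hold for $k$. Every key from $E_k$ on now has probability at most $1/(2M)$, which gives property 3 whatever the cache holds.

Thus $J$ contains $\lambda$ disjoint $k$-rich intervals. The run contains $\lambda^r$ disjoint $r$-rich intervals, and each expands $T$ by Lemma 1.

Together, the inequalities (8) give $\mathbf Q^\#\le2e(T)^{1+\gamma}\le2t^\gamma e(T)$. Summing by (2) proves (b). □

### Building the examples

We specify a dtree by a list of *rows*. Row $N$ has a context and an ordered list $\mathsf{new}(N)$ of previously unused binary variables. Their union is its cluster, which has at least two variables. The first context is empty. Each later context contains the previous row's new variables and lies in the previous row's cluster.

Make all these variables roots of the network. For every row, give each pair of variables in its cluster a separate binary child. List the CPTs row by row: first the priors of the new variables, in order, and then the CPTs of the children. Take the dtree whose $j$th internal node has the $j$th CPT as its left child and all later CPTs in its right subtree.

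Identify a row with the internal node at its first CPT. That node has the prescribed context. A node at a prior has that variable as its cutset, and all other cutsets are empty. Every dtree cluster is a clique of the moral graph, so the width is minimum.

Consider a node within a row. Up to the row's first child CPT, its context is the row's context plus new variables. Afterwards, in any row but the last, it has the same a-cutset as the next row and a context containing that row's context. Hence any variable released down to the last prior is also released at a row node. If the last row $G$ has new variables, it follows that

$$\mathsf{lru}(\theta)\ge2\,\mathsf{charged}_\theta(G)^\#\,\mathsf{new}(G)^\#,\tag{9}$$

where releases need only be checked at row nodes. Since the dtree has fewer than $2n$ nodes, every policy satisfies

$$t\le2n\max_{\text{rows }N}e(N)\,\mathsf{new}(N)^\#.\tag{10}$$

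Below, juxtaposition denotes union. A block of bits is read as an integer, with its oldest bit most significant.

### Proof of Theorem 4

Let $\lambda=2^a$ and $m=2^b$. Blocks $U_k,V_k$ have $b$ bits, $P_k$ has $a$ bits, $S_k$ has $2a$ bits, and $Y_k$ has $b-3a$ bits. Thus $(Y_kP_kS_k)^\#=m$. The rows are the root followed by $G_0,D_1,B_1,G_1,\dots,D_r,B_r,G_r$.

| Row | Context | New variables, in order |
|---|---|---|
| root | empty | $P_0V_0$ |
| $G_k$, $k<r$ | $P_kV_k$ | $U_{k+1}Y_{k+1}P_{k+1}$ |
| $D_k$ | $P_{k-1}U_kY_kP_k$ | $S_k$ |
| $B_k$ | $P_{k-1}Y_kP_kS_k$ | $V_k$ |
| $G_r$ | $P_rV_r$ | one bit |

*LRU.* Block $Y_k$ leaves at $G_k$. From there on, every row context is younger than $Y_k$ and has at least $\lambda m$ instantiations. For $\theta<\lambda m$, all of $Y_1,\dots,Y_r$ are therefore charged at $G_r$. Now apply (9).

*The policy.* A *$k$-phase* is a maximal sequence of consecutive calls to $G_k$ with the same value of $P_k$. Nodes $G_k$ and, for $k<r$, $B_{k+1}$ store all results, and are emptied whenever a $k$-phase starts. Node $D_k$ permanently stores its results with $U_k<P_k$. Each of these $3r+1$ nodes holds at most $m$ entries. Nothing else is stored.

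The first call of a $(k-1)$-phase is an expansion, and it calls $D_k$ with every value of $U_kY_kP_k$. So all but at most $\lambda$ of these phases start with all blocking entries for their value of $P_{k-1}$ in place.

In such a phase, each key of $B_k$ is first reached in the first expansion of $G_{k-1}$, when $U_k=P_k$. The expansions of $B_k$ are therefore sorted by $P_k$, and they start at most $\lambda$ of the $k$-phases. Any other $(k-1)$-phase starts at most $m$, one per expansion of $B_k$.

The number $\varphi_k$ of $k$-phases thus satisfies $\varphi_0=\lambda$ and $\varphi_k\le\lambda\varphi_{k-1}+\lambda m$. Hence $\varphi_k+2m\le\lambda(\varphi_{k-1}+2m)$, and so $\varphi_k\le3m\lambda^k$.

A $k$-phase contributes at most $m^3$ to $e(N)\,\mathsf{new}(N)^\#$ for each of the rows $G_k,D_{k+1},B_{k+1}$ that exists. The root contributes $\lambda m$. By (10), $t\le6nm^4\lambda^r$. There are $O(r)$ rows with $O(b^2)$ CPTs each. □

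### Proof of Theorem 5

Let $g=2^b$ and $m=g^r$. The blocks are as follows.

- For $0\le k\le r$, blocks $Y_k$, $P_k$ and $S_k$ have $b$, $kb$ and $(r-k)b$ bits. Thus $(P_kS_k)^\#=m$.
- For $1\le k\le r$, blocks $U_k$ and $A_k$ have $rb$ and $kb$ bits.
- Block $V$ has $rb$ bits.
- Block $Z$ has $\nu$ bits, where $\nu=O(r^2b)$ is the total size of the other blocks.

Write $H_k=P_0S_0\cdots P_kS_k$, with $H_{-1}$ empty. The rows are the root, $B_0$, then $D_{k,kb},\dots,D_{k,1},B_k$ for $k=1,\dots,r$, and finally $G$.

| Row | Context | New variables, in order |
|---|---|---|
| root | empty | $Y_0S_0$ |
| $B_k$, $k<r$ | $H_kY_k$ | $U_{k+1}A_{k+1}Y_{k+1}P_{k+1}$ |
| $D_{k,i}$ | $H_{k-1}U_kA_k[1..i]Y_kP_k$ | $S_k$ if $i=1$, otherwise none |
| $B_r$ | $H_rY_r$ | $V$ |
| $G$ | $H_rV$ | $Z$ |

There are $O(r^2b)$ rows with $O(\nu^2)$ CPTs each, so $n=O(r^6b^3)$. Every policy makes at most $2n4^\nu=2^{O(r^2b)}$ calls.

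*LRU.* For $1\le k\le r$, block $Y_{k-1}$ leaves at $D_{k,kb}$. At each $D_{k,i}$, the younger context variables include $P_{k-1}S_{k-1}U_k$. From $B_k$ on, they include $P_{k-1}S_{k-1}P_kS_k$. Block $Y_r$ leaves at $G$, where the younger context variables are $P_rV$.

Each of these sets has $m^2$ instantiations. For $\theta<m^2$, all of $Y_0\cdots Y_rH_rV$ is therefore charged at $G$. With $\Lambda=(gm)^{r+1}m$, inequality (9) gives

$$\mathsf{lru}(\theta)\ge2\Lambda\,2^\nu.\tag{11}$$

*The policy.* It stores only the following entries.

1. For $k\ge1$, node $B_k$ stores all results. It is emptied whenever an expansion of $B_{k-1}$ starts, so it holds at most $gm$ entries.
2. Node $D_{k,i}$ stores the blocking entries, namely those with $U_k=0$, $A_k[1..i-1]=P_k[1..i-1]$, $A_k[i]=0$ and $P_k[i]=1$. It is emptied whenever an expansion of $B_{k-1}$ starts with a value of $H_{k-2}P_{k-1}$ different from that of the preceding one. It holds at most $(S_{k-1}Y_kP_k)^\#=g^2m$ entries.
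3. Node $G$ stores all results. It is emptied whenever an expansion of $B_r$ starts with a value of $H_r$ different from that of the preceding one. It holds at most $m$ entries.

The total is at most $rgm+r^2bg^2m+m\le M$.

We record two facts about any expansion of $B_{k-1}$.

First, it expands $B_k$ exactly once for each value of $Y_kP_kS_k$. Rule 1 prevents repeats, and iterations with $U_k\ne0$ are never blocked.

Second, it ends with all blocking entries for its value of $H_{k-1}$ cached. Indeed, take an iteration that agrees with a blocking entry of $D_{k,i}$. In it, $A_k$ and $P_k$ first differ at bit $i$, so no $D_{k,i'}$ with $i'>i$ stops it. It reaches $D_{k,i}$, where the entry is found or stored.

Call an expansion of $B_k$ *good* if the current values of $Y_0,\dots,Y_k$ are all nonzero. Regard the root as a good expansion of $B_{-1}$.

*Claim.* Within a good expansion of $B_{k-1}$, the expansions of $B_k$ occur in lexicographic order of $(P_k,Y_k,S_k)$.

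For $k=0$ this holds because $P_0$ is empty. Let $k\ge1$, and take a good expansion of $B_{k-1}$ with $(P_{k-1},Y_{k-1},S_{k-1})=(p,y,s)$. It lies in a good expansion of $B_{k-2}$, and $y\ne0$. By induction, the expansion with values $(p,0,s)$ came earlier, and all expansions of $B_{k-1}$ since then have had the same value of $H_{k-2}P_{k-1}$.

The blocking entries left by that earlier expansion are thus still cached. Their keys do not mention $Y_{k-1}$, so they apply now. While $U_k=0$, they stop exactly the iterations with $A_k<P_k$. Each key of $B_k$ is therefore first reached when $U_k=0$ and $A_k=P_k$. Since $A_k$ is older than $Y_k$, which is older than $S_k$, the claim follows.

Now take a good expansion of $B_r$. Since $S_r$ is empty, the claim shows that the expansion with the same $P_r$ and $Y_r=0$ came earlier, with no change of $H_r$ in between. All $m$ required entries of $G$ are cached, so a good expansion of $B_r$ never expands $G$.

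There is one expansion of $B_r$ for each value of $Y_0\cdots Y_rH_r$, and at most a fraction $(r+1)/g$ of them are not good. Hence $e(G)\le(r+1)\Lambda/g$. Every other row has $e(N)\,\mathsf{new}(N)^\#\le2^\nu$. By (10),

$$t\le2n\,2^\nu(r+1)\Lambda/g.$$

Comparison with (11) completes the proof. □

### Proof of Theorem 6

Fix $T$ and put $\mathbf Q=\mathsf{charged}_\theta(T)$. A *route* specifies a position in each of the loops over $X_1,\dots,X_s$, using the first position for every variable outside $\mathbf Q$. There are $\mathbf Q^\#$ routes. Draw the random orders in advance, one for each sequence of enclosing positions. A route then determines independent uniform values $\mathbf x$, even if the run does not follow it to the end.

Follow a route through nested tasks $\tau_0\supseteq\tau_1\supseteq\cdots$. It ends in an expansion of $T$ unless it meets a hit at some path node $N$. Let $\sigma(N)$ be the largest $i$ with $X_i\in\mathsf{acutset}(N)$ and $\mathsf{inner}(X_i,N)^\#>\theta$, or 0 if there is none.

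The entry causing that hit cannot have been stored during $\tau_{\sigma(N)}$. Otherwise the earlier call that stored it would first diverge from the route at a loop $X_i$ with $i>\sigma(N)$, taking an earlier position there. The route's position is then not the first, so $X_i\in\mathbf Q$. Since $\mathsf{inner}(X_i,N)^\#\le\theta$ and $X_i$ is not released, it lies in $\mathsf{context}(N)$. The two calls would have different keys.

So the entry was cached when $\tau_{\sigma(N)}$ started, and in particular $\sigma(N)\ge1$.

Fix $i\ge1$ and condition on the run up to the start of $\tau_i$, if that task occurs. The route's values on $\mathbf X_{>i}$ are still uniform. Each cached entry at a node with $\sigma(N)=i$ matches them with probability less than $1/\theta$. There are at most $M$ entries and at most $h$ values of $i$, so the route meets a hit with probability at most $hM/\theta$.

Distinct routes give distinct expansions. Hence $\mathbb E[e(T)]\ge(1-hM/\theta)\mathbf Q^\#$, and (2) completes the proof. □
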